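# Which Non-Mercer Kernels Are Statistically Positive?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching kernels violate the Mercer condition, yet their Gram matrices are often positive definite. Boughorbel, Tarel and Fleuret bounded the probability of failure through diagonal dominance, which is far from necessary. We give a bound that holds for every bounded symmetric kernel and every distribution, and we prove its converse. For each kernel, the bound is optimal up to an arbitrarily small margin on the diagonal and a polylogarithmic factor in the sample size. The key is a structure theorem. If $n$ samples give a positive definite matrix with probability about $e^{-s}$, then outside a set of measure $O(s/n)$ the kernel is a Mercer kernel plus a remainder whose operator norm and squared row norms are $O(1/n)$. We also determine the ridge that a kernel needs, up to an optimal factor.

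## 1 Introduction

Training a support vector machine (SVM) is a convex problem when the Gram matrix of the training set is positive definite. Mercer kernels never produce a negative eigenvalue. Kernels that match the local features of two images can do so.

Boughorbel, Tarel and Fleuret [4] proposed to require positiveness only with high probability over the training set. Their main proposition bounds the probability that the Gram matrix is not diagonally dominant. It is informative only when the kernel scale is so small that the mean off-diagonal entry is $O(1/\ell)$, where $\ell$ is the number of samples. In their experiments, it says nothing at the scale that gives the best recognition rate.

We bound directly the probability $p_\ell(k)$ that the Gram matrix, with diagonal value $k$, is not positive definite. We define a quantity $B$ from two integral conditions and from submatrices of order $O(\log(\ell/\delta))$, and we prove that

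$$p_\ell(k)-\delta\ \le\ B\ \le\ 2\,p_{n'}(k-2\epsilon)+\delta,\qquad n'=O\big(\ell\,\epsilon^{-3}\log^3(\ell/\delta)\big).$$

The left inequality replaces the bound of [4]. The right one shows that the new criterion detects every statistically positive kernel, up to the stated losses.

The setting is described in §2. In §3 we review earlier bounds and prove both inequalities. In §4 we treat ridge regularization and give examples.

## 2 Gram Matrices With Local Features

### 2.1 Kernels and Samples

Let $X_1,\dots,X_\ell$ be i.i.d. with law $\mu$ on a standard Borel space $\mathfrak X$. Let $K$ be a bounded symmetric measurable kernel, scaled so that $|K|\le1$. For a finite family $\mathbf x=(x_1,\dots,x_j)$, let $G_{\mathbf x}$ be the matrix with off-diagonal entries $K(x_i,x_{i'})$ and diagonal entries $k>0$. We write $G$ for the matrix of the whole sample, and

$$p_\ell(k)=\mathbb P\{G\text{ is not positive definite}\}.$$

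Keeping $k$ as a separate parameter allows us to add or remove a ridge.

This setting contains the class of [4], after division by the upper bound on the kernel. In particular it contains their matching kernel on images with $N$ features, divided by $N$, for any symmetric matching rule. There $k=1$. We do not assume that $K$ is nonnegative or that it decays with a scale parameter.

### 2.2 Mercer Splittings

For a bounded symmetric kernel $F$ on $A\times A$, we put $F_x=F(x,\cdot)$ and denote by $T_F$ its integral operator on $L^2(A,\mu)$. We denote by $H_F$ the matrix with zero diagonal and off-diagonal entries $F(X_i,X_j)$.

A *Mercer kernel* is $M(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a bounded measurable map into a separable Hilbert space. Its Gram matrix on $\mathbf x$, diagonal included, is $M_{\mathbf x}$. We use two standard bounds:

$$\|T_F\|\le\sup_x\int|F_x|\,d\mu,\qquad \|T_{MF}\|\le\|T_F\|\,\sup_xM(x,x).\tag{1}$$

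The first is Schur's test. In the second, $MF$ is the pointwise product, and the bound follows from $\langle f,T_{MF}f\rangle=\sum_j\langle f\Phi_j,T_F(f\Phi_j)\rangle$.

**Definition.** A *splitting of level $L$* is a measurable set $A$ with a Mercer kernel $M$ on $A$, such that the remainder $R=K-M$ on $A\times A$ satisfies

$$\|T_R\|\le 1/L,\qquad \sup_{x\in A}\|R_x\|^2\le 1/L.$$

Its *local defect* $q_{\ell,r,\epsilon}(k;A,M)$ is the probability that some $X_i$ lies outside $A$, or that some subfamily $\mathbf x$ of at most $r$ samples has $\lambda_{\min}(G_{\mathbf x}-M_{\mathbf x})\le\epsilon$.

Throughout, $r\ge1$ is an integer and $0<\epsilon\le1$.

## 3 Bounds for Gram Matrices

### 3.1 Known Bounds

The argument of [4] applies to nonnegative kernels with $(\ell-1)\,\mathbb EK(X_1,X_2)<k$. Sharper sufficient conditions follow from norm bounds for random submatrices, due to Tropp [11], Chrétien and Darses [5], and Ruetz and Schnass [10]. Kaushik, Romberg and Muthukumar [7] give such bounds for kernel matrices. A norm bound also penalizes large positive eigenvalues, which are harmless here. One may apply it to $K-M$ instead, but these works do not say whether a suitable Mercer kernel $M$ exists.

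Necessary conditions come from property testing, starting with Bakshi, Chepurko and Jayaram [2]. The closest result is that of Nenadov and Verlinde [8]. For a symmetric matrix with entries in $[-1,1]$, they show that a random principal submatrix of expected order $n$ is positive semidefinite with probability at most $42/(\Delta\sqrt n)$. Here $\Delta$ is the root mean square distance to the positive semidefinite matrices with entries in $[-1,1]$.

The resulting condition $\Delta=O(n^{-1/2})$ is not sufficient. The kernel equal to $n^{-1/2}$ between two halves of $\mathfrak X$, and to zero elsewhere, satisfies it and gives a least eigenvalue near $k-\sqrt n/2$. Our converse gives a remainder of operator norm $O(1/n)$, where the Frobenius bound gives $O(n^{-1/2})$. It also controls every row and the small submatrices. This is what makes the necessary and the sufficient conditions meet.

### 3.2 Splittings Give Positiveness

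We recall a matrix Chernoff estimate and then remove its dependence on the dimension, by the method of [13, Chapter 7].

**Theorem.** *Matrix Chernoff estimate* [12, Lemmas 3.4 and 5.8].
*If $Y$ is a sum of independent positive semidefinite matrices of norm at most $\beta$, then for $t>0$,*

$$\mathbb E\operatorname{tr}e^{tY}\le\operatorname{tr}\exp\Big(\frac{e^{t\beta}-1}{\beta}\,\mathbb EY\Big).$$

**Lemma 1.** *Let $z_1,\dots,z_\ell$ be independent vectors in a separable Hilbert space, with $\|z_i\|^2\le\beta$. Let $Y=\sum z_i\otimes z_i$ satisfy $\|\mathbb EY\|\le v$. Then, with $u=r+1$,*

$$\mathbb P\{\|Y\|>u\beta\}\le2\ell\Big(\frac{ev}{u\beta}\Big)^r.$$

*Proof.* By projecting onto increasing subspaces, we may assume that the dimension is finite. Choose $t$ with $e^{t\beta}=1+u\beta/v$. The eigenvalues of $\mathbb EY$ lie in $[0,v]$ and their sum is at most $\ell\beta$. The theorem and the convexity of the exponential give

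$$\mathbb E\operatorname{tr}(e^{tY}-I)\le(\ell\beta/v)\,e^u.$$

If $\|Y\|>u\beta$, this trace is at least $(1+u\beta/v)^u-1\ge(u\beta/v)^u$. Markov's inequality bounds the probability by $(e\ell/u)(ev/(u\beta))^r$. □

The next lemma follows the scheme of [5], which is decoupling followed by three Chernoff bounds.

**Lemma 2.** *Let $F$ be symmetric, with $|F|\le b$, $\|T_F\|\le b\tau$ and $\sup_x\|F_x\|^2\le b^2\tau$. Then, with $u=r+1$,*

$$\mathbb P\{\|H_F\|>4ub\}\le15\,\ell\,(e\ell\tau/u)^r.$$

*Proof.* We may assume that $b=1$ and $\gamma:=e\ell\tau/u\le1$. Let $X'_1,\dots,X'_\ell$ be an independent copy of the sample. Put $H=H_F$ and $H'=(F(X_i,X'_j))_{i,j}$.

Fix $H\ne0$ and a unit vector $w$ with $|w^THw|=\|H\|$. Let $D$ be a diagonal matrix of independent uniform signs. The ratio $w^TDHDw/w^THw$ lies in $[-1,1]$ and has mean zero, so it is below $1/2$ with probability at least $1/3$. In that case $\|H-DHD\|>\|H\|/2$.

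Now $\|H-DHD\|$ is twice the norm of the block of $H$ between the two sign classes. Given $D$, this block has the law of a submatrix of $H'$. Hence

$$\mathbb P\{\|H\|>4u\}\le3\,\mathbb P\{\|H'\|>u\}.$$

We exclude three events.

1. Some column of $H'$ has squared norm above $u$. By the scalar Chernoff bound, this has probability at most $\ell\gamma^u$.
2. The matrix $V=(\langle F_{X_i},F_{X_j}\rangle)_{i,j}$ has norm above $u\tau$. We have $\|V\|=\|\sum F_{X_i}\otimes F_{X_i}\|$ and $\mathbb E\,F_{X_i}\otimes F_{X_i}=T_F^2$. Lemma 1 with $\beta=\tau$ and $v=\ell\tau^2$ gives probability at most $2\ell\gamma^r$.
3. We have $\|V\|\le u\tau$ but $\|\sum z_j\otimes z_j\|>u^2$, where $z_j$ is the $j$-th column of $H'$, replaced by zero if its squared norm exceeds $u$. Given $X_1,\dots,X_\ell$, the $z_j$ are independent and $\mathbb E\,z_j\otimes z_j\preceq V$. Lemma 1 with $\beta=u$ and $v=\ell u\tau$ gives probability at most $2\ell\gamma^r$.

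Outside these events, $\|H'\|\le u$. □

We can now state the upper bound. It does not require the individual entries of the remainder to be small.

**Proposition 1.** *For every splitting $(A,M)$ of level $L$,*

$$p_\ell(k)\le q_{\ell,r,\epsilon}(k;A,M)+16\,\ell\Big(\frac{700\,r^2\ell}{\epsilon^2L}\Big)^r.\tag{2}$$

*Proof.* Extend $R$ by zero outside $A\times A$. Put

$$u=r+1,\qquad b=\frac{\epsilon}{8u},\qquad \gamma=\frac{e\ell}{Lb^2}\le\frac{700\,r^2\ell}{\epsilon^2L}.$$

Let $F=R\,\mathbf 1_{\{|R|\le b\}}$. Since $|R-F|\le R^2/b$, (1) gives $\|T_F\|\le1/L+1/(Lb)\le2/(Lb)$. By Lemma 2 with $\tau=2/(Lb^2)$, we have $\|H_F\|\le\epsilon/2$ except with probability $15\ell\gamma^r$.

Join two indices $i\ne j$ when $|R(X_i,X_j)|>b$. For every $x$ we have $\mu\{|R_x|>b\}\le1/(Lb^2)$. Integrating out the leaves one at a time, a given tree on $u$ indices is present with probability at most $(Lb^2)^{-r}$. By Cayley's formula, a component with more than $r$ vertices exists with probability at most

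$$\binom\ell u u^{u-2}(Lb^2)^{-r}\le\frac{e\ell}{u^2}\gamma^r\le\ell\gamma^r.$$

Exclude these two events and the event defining the local defect. With $X=(X_1,\dots,X_\ell)$, the matrix $J=G-M_X-H_F$ is then block diagonal, with blocks of order at most $r$. Each block differs from some $G_{\mathbf x}-M_{\mathbf x}$ by at most $\epsilon/2$ in norm, so $\lambda_{\min}(J)>\epsilon/2$. Therefore $G\succeq J+H_F\succ0$. □

### 3.3 Positiveness Gives Splittings

A Mercer kernel with diagonal at most $\kappa$ satisfies the Cauchy–Schwarz inequality $\langle M_x,f\rangle^2\le\kappa\langle f,T_Mf\rangle$. An approximate form of this inequality already produces a splitting. The construction adapts to indefinite kernels the regularized resolvent used for ridge leverage scores [1].

**Lemma 3.** *Let $F$ be a bounded symmetric kernel on $A$, and let $\kappa,\lambda>0$ satisfy*

$$\langle F_x,f\rangle^2\le\kappa\,\langle f,(T_F+\lambda)f\rangle\qquad\text{for all }x\in A,\ f\in L^2(A).\tag{3}$$

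*Then $M(x,y)=\langle F_x,(T_F+2\lambda)^{-1}F_y\rangle$ is a Mercer kernel, and for all $x\in A$,*

$$M(x,x)\le\kappa,\qquad\|T_{F-M}\|\le2\lambda,\qquad\|(F-M)_x\|^2\le4\lambda\kappa.$$

*Proof.* Write $T=T_F$. By (3), $T\succeq-\lambda$, so $\Phi(x)=(T+2\lambda)^{-1/2}F_x$ is a feature map for $M$. Taking $f=(T+2\lambda)^{-1}F_x$ in (3) gives $M(x,x)^2\le\kappa M(x,x)$. Moreover,

$$T_{F-M}=2\lambda T(T+2\lambda)^{-1},\qquad(F-M)_x=2\lambda(T+2\lambda)^{-1}F_x.$$

The last two bounds follow from $|t|\le t+2\lambda$ for $t\ge-\lambda$, and from $(T+2\lambda)^{-2}\preceq\lambda^{-1}(T+2\lambda)^{-1}$. □

If the Gram matrix were always positive, (3) would follow by averaging its quadratic form over the sample. Such averaging is used in [2, 3]. Here we must condition on positiveness, which creates correlations. We control them by changing the sampling density. The idea of reducing correlations by a tilt appears in Eldan [6], who uses a random tilt. We use the maximizer of a penalized likelihood.

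**Proposition 2.** *Structure of statistically positive kernels.*
*Let $0<k\le1$ and $p_n(k)<1$. Define $s$ by $e^{-s}=(1-2^{-n})(1-p_n(k))$. There is a splitting $(A,M)$ of level $n/2000$ such that*

$$\mu(A^c)\le\frac{320\,s}{n},\qquad\sup_{x\in A}M(x,x)\le2k,$$

*and, for all $\ell\le n/2$ and all $r,\epsilon$,*

$$q_{\ell,r,\epsilon}(k+2\epsilon;A,M)\le\frac{66\,r}{\epsilon}\big(p_n(k)+2^{-n}\big).\tag{4}$$

*Proof.* Call a finite family $\mathbf x$ *good* if it is empty or $G_{\mathbf x}\succ0$. Let $\chi(\mathbf x)$ be the indicator of this property. Subfamilies of good families are good.

Put $m=n/20$. For measurable $\theta:\mathfrak X\to[0,2]$, let $W_\theta$ be a Poisson process of intensity $m\theta\mu$. We have $\mathbb P\{|W_1|>n/2\}\le e^{-n/20}(e/10)^{n/2}\le2^{-n}$. Thus, if $X$ is an independent sample of size $0\le\ell\le n/2$,

$$\mathbb E\chi(W_1,X)\ge e^{-s}.\tag{5}$$

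*Step 1: choice of the density.* We have $\mathbb E\chi(W_\theta)=e^{-m\int\theta\,d\mu}Z(\theta)$, where

$$Z(\theta)=\sum_{j\ge0}\frac{m^j}{j!}\int\chi\,\theta^{\otimes j}\,d\mu^{\otimes j}\ \ge1.$$

Choose $\theta$ to maximize

$$\Psi(\theta)=\log\mathbb E\chi(W_\theta)-m\|1-\theta\|^2.$$

A maximizer exists. Indeed, the set $\{0\le\theta\le2\}$ is weakly compact in $L^2$. On it, weak convergence of a sequence implies weak convergence of its tensor powers, and the $j$-th term of $Z$ is at most $(2m)^j/j!$. So $Z$ is weakly continuous and $\Psi$ is weakly upper semicontinuous. Since $\Psi(\theta)\ge\Psi(1)\ge-s$, we get $m\|1-\theta\|^2\le s$.

Let $W$ be $W_\theta$ conditioned to be good. For a finite family $\mathbf x$ and a point $y$, put

$$\rho(\mathbf x)=\mathbb E\chi(W,\mathbf x),\qquad\Gamma(\mathbf x,y)=\rho(\mathbf x,y)-\rho(\mathbf x)\rho(y).$$

Adding points to $\mathbf x$ cannot increase $\rho(\mathbf x)$. For bounded $\phi$, differentiating the series shows that the first two derivatives of $t\mapsto\Psi(\theta+t\phi)$ at zero are

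$$m\int(1+\rho-2\theta)\phi\,d\mu\qquad\text{and}\qquad m^2\langle\phi,T_\Gamma\phi\rangle-2m\|\phi\|^2.$$

Here $\rho$ and $\Gamma$ are evaluated on single points and on pairs of points.

The direction $\phi=(1+\rho)/2-\theta$ is feasible, and its first derivative is $2m\|\phi\|^2$. Hence $\theta=(1+\rho)/2$ almost everywhere, and we take this to hold everywhere. In particular $1/2\le\theta\le1$, so every bounded direction is feasible. The second derivative is therefore nonpositive:

$$T_\Gamma\preceq2/m.\tag{6}$$

Let $A=\{x:\rho(x)\ge1/2\}$. Outside $A$ we have $1-\theta>1/4$, so $\mu(A^c)\le16s/m=320s/n$.

*Step 2: the correlations are weak.* The Mecke formula for $W_\theta$, which can also be read off the series, gives for bounded $f$ and $F$

$$\mathbb E\Big[\chi(W,\mathbf x)\sum_{y\in W}f(y)\Big]=m\int\rho(\mathbf x,y)f(y)\theta(y)\,d\mu(y),\tag{7}$$

$$\mathbb E\sum_{y,z\in W}^{\ne}F(y,z)=m^2\iint\rho(y,z)F(y,z)\theta(y)\theta(z)\,d\mu(y)\,d\mu(z).\tag{8}$$

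In (7), $\mathbf x$ may be empty. In (8), the sum is over ordered pairs of distinct members of the family $W$.

For $U=\sum_{y\in W}\phi(y)/\theta(y)$, these identities give

$$\operatorname{Var}U=m\int\phi^2\frac{\rho}{\theta}\,d\mu+m^2\langle\phi,T_\Gamma\phi\rangle.$$

Since $\rho\le\theta$, (6) implies $\operatorname{Var}U\le3m\|\phi\|^2$. Since $\operatorname{Var}U\ge0$, we also have $T_\Gamma\succeq-1/m$. Hence $\|T_\Gamma\|\le2/m$.

Now take $\phi=\Gamma(\mathbf x,\cdot)$. By (7), $\operatorname{Cov}(\chi(W,\mathbf x),U)=m\|\phi\|^2$. Also $\operatorname{Var}\chi(W,\mathbf x)\le1-\rho(\mathbf x)$. The Cauchy–Schwarz inequality yields $\|\phi\|^2\le3(1-\rho(\mathbf x))/m$.

For $\rho(\mathbf x)\ge1/2$ and $y\in A$, define

$$h_{\mathbf x}(y)=\frac{\Gamma(\mathbf x,y)}{\rho(\mathbf x)\rho(y)}.$$

Then $h(x,y)=h_x(y)$ is a bounded symmetric kernel on $A$. With norms taken on $A$, we have shown

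$$\|T_h\|\le\frac8m,\qquad\|h_{\mathbf x}\|^2\le\frac{48(1-\rho(\mathbf x))}{m}\le\frac{24}m.\tag{9}$$

*Step 3: averaging the quadratic form.* Put $\tilde K=K(1+h)$ on $A\times A$, and $\lambda=3/m$. Fix a family $\mathbf x=(x_1,\dots,x_j)$ with $\rho(\mathbf x)\ge1/2$, a vector $a\in\mathbb R^j$, and a bounded function $g$ on $A$. Define a vector indexed by $(W,\mathbf x)$, with coefficients

$$\frac{a_i\,\chi(W,\mathbf x)}{\rho(\mathbf x)}\ \text{ at }x_i,\qquad-\frac{g(y)}{m\theta(y)\rho(y)}\ \text{ at }y\in W\cap A,$$

and zero elsewhere. This vector is always supported on a good family: on $(W,\mathbf x)$ if that family is good, and on $W$ otherwise. Its quadratic form is therefore nonnegative.

We take the expectation using (7) and (8). The diagonal terms from $W$ contribute $(k/m)\int_A g^2/(\theta\rho)\,d\mu$. This is at most $\lambda\|g\|^2$, because $\theta\rho\ge3/8$ on $A$. We obtain

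$$2\sum_ia_i\langle K_{x_i}(1+h_{\mathbf x}),g\rangle\le\frac{a^TG_{\mathbf x}a}{\rho(\mathbf x)}+\langle g,(T_{\tilde K}+\lambda)g\rangle.\tag{10}$$

By density, (10) holds for all $g\in L^2(A)$.

*Step 4: the splitting.* Apply (10) to a single point $x\in A$ and optimize over $a$. This gives (3) for $\tilde K$ with $\kappa=2k$. Lemma 3 provides $\tilde K=M+\tilde R$, with

$$M(x,x)\le2k\le2,\qquad\|T_{\tilde R}\|\le6/m,\qquad\|\tilde R_x\|^2\le24/m.$$

The remainder of $K$ is $R=K-M=\tilde R-Kh$. By (9) and $|K|\le1$, we have $\|R_x\|^2\le96/m$.

For the operator norm, write $Kh=Mh+Rh$. By (1), (9) and the Cauchy–Schwarz inequality,

$$\|T_{Mh}\|\le16/m,\qquad\|T_{Rh}\|\le\sup_x\|R_x\|\,\|h_x\|\le48/m.$$

Thus $\|T_R\|\le70/m$. Since $96/m\le2000/n$, the splitting has level $n/2000$.

*Step 5: small submatrices.* Let $\mathbf x$ have at most $r$ points, with $t:=1-\rho(\mathbf x)\le1/2$. Given $a$, put

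$$\psi=\sum_ia_i\tilde K_{x_i},\qquad g=(T_{\tilde K}+2\lambda)^{-1}\psi,\qquad\zeta=\sum_ia_iK_{x_i}(h_{x_i}-h_{\mathbf x}).$$

Since $1-\rho(x_i)\le t$, (9) gives $\|\zeta\|^2\le192\,t\|a\|_1^2/m$. By the definition of $M$ and by (10),

$$\begin{aligned}
a^TM_{\mathbf x}a&=2\langle\psi,g\rangle-\langle g,(T_{\tilde K}+2\lambda)g\rangle\\
&\le\frac{a^TG_{\mathbf x}a}{1-t}+2\langle\zeta,g\rangle-\lambda\|g\|^2\\
&\le a^TG_{\mathbf x}a+2t\|a\|_1^2+\|\zeta\|^2/\lambda\\
&\le a^TG_{\mathbf x}a+66\,rt\,\|a\|_2^2.
\end{aligned}$$

Suppose that the sample $X$ of size $\ell$ satisfies $1-\rho(X)<\epsilon/(66r)$. The same then holds for all its subfamilies. So every $X_i$ lies in $A$, and $\lambda_{\min}(G_{\mathbf x}-M_{\mathbf x})>-\epsilon$ for all subfamilies of at most $r$ points. When the diagonal is raised to $k+2\epsilon$, these eigenvalues exceed $\epsilon$.

Finally, $W_\theta$ is a thinning of $W_1$, so (5) gives

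$$\mathbb E\rho(X)=\frac{\mathbb E\chi(W_\theta,X)}{\mathbb E\chi(W_\theta)}\ge\mathbb E\chi(W_1,X)\ge e^{-s}\ge1-p_n(k)-2^{-n}.$$

Markov's inequality for $1-\rho(X)$ proves (4). □

### 3.4 Statistical Positiveness of Kernels

The two directions combine into the main result.

**Proposition 3.** *Let $0<2\epsilon<k\le1$ and $0<\delta\le1/2$. Put*

$$r=\lceil\log_2(16\ell/\delta)\rceil,\qquad L=1400\,\ell r^2/\epsilon^2,\qquad n=\lceil2000L\rceil.$$

*Let $B$ be the infimum of $q_{\ell,r,\epsilon}(k;A,M)$ over all splittings of level $L$. Then, for every $K$ and $\mu$,*

$$p_\ell(k)-\delta\ \le\ B\ \le\ \frac{66\,r}{\epsilon}\,p_n(k-2\epsilon)+\delta.\tag{11}$$

*Moreover, $B\le2\,p_{n'}(k-2\epsilon)+\delta$ for $n'=\lceil66r/\epsilon\rceil\,n$.*

*Proof.* The last term of (2) equals $16\ell\,2^{-r}\le\delta$. This gives the left inequality.

Put $p=p_n(k-2\epsilon)$. If $p=1$, the right inequality follows from $B\le1$. Otherwise, apply Proposition 2 with diagonal $k-2\epsilon$. Its splitting has level at least $L$, and $(66r/\epsilon)2^{-n}\le n2^{-n}\le2^{-r}\le\delta$. So (4) gives the right inequality.

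For the last claim, cut a sample of size $n'$ into $j=\lceil66r/\epsilon\rceil$ independent blocks of size $n$. Then

$$p_{n'}(k-2\epsilon)\ge1-(1-p)^j\ge\tfrac12\min(1,jp),$$

while $B\le\min(1,jp)+\delta$. □

## 4 Results

**The ridge that a kernel needs.** As noted in [4], the $L_2$ soft margin adds a ridge to the Gram matrix. Its required size is described by a deterministic quantity, with no submatrices involved. For $\kappa\ge1$, let $\alpha_\ell(\kappa)$ be the infimum of $\mu(A^c)$ over the measurable sets $A$ such that

$$\langle K_x,f\rangle^2\le\kappa\Big(\langle f,T_Kf\rangle+\frac\kappa\ell\|f\|^2\Big)\qquad\text{for all }x\in A,\ f\in L^2(A).\tag{12}$$

**Proposition 4.** *Let $\kappa\ge1$, $\ell\ge2$ and $0<\delta\le1/8$. Put $\omega=C\log(\ell/\delta)/\log\log(\ell/\delta)$, where $C$ is a sufficiently large absolute constant. Then*

$$1-p_\ell(\kappa)\le\frac{\exp\big(-\ell\,\alpha_\ell(3000\kappa)/320\big)}{1-2^{-\ell}}.$$

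*If $\alpha_\ell(\kappa)<1/2$, then also*

$$1-p_\ell(\omega\kappa)\ge(1-\delta)\big(1-\alpha_\ell(\kappa)\big)^\ell.$$

*Proof.* For the first bound we may assume $p_\ell(\kappa)<1$. Apply Proposition 2 to $K'=K/\kappa$, with $k=1$ and $n=\ell$. Its splitting has level $L=\ell/2000$, and

$$\langle K'_x,f\rangle^2\le4\langle f,T_Mf\rangle+\frac2L\|f\|^2\le4\Big(\langle f,T_{K'}f\rangle+\frac{3000}\ell\|f\|^2\Big).$$

The last bracket is thus nonnegative, and (12) holds with $3000\kappa$ in place of $\kappa$. Hence $\alpha_\ell(3000\kappa)\le320s/\ell$, which is the first bound.

For the second, take $A$ satisfying (12) with $\mu(A)\ge1/2$. Lemma 3 with $\lambda=\kappa/\ell$ gives $K=M+R$ on $A$, with $M(x,x)\le\kappa$ and $|R|\le2\kappa$. Condition on all samples lying in $A$, an event of probability $\mu(A)^\ell$. Under $\mu(\cdot\mid A)$, Lemma 2 applies to $R$ with $b=2\kappa$ and $\tau=2/\ell$.

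Since $H_M\succeq-\kappa I$, we get $H_K\succeq-(8u+1)\kappa I$ except with conditional probability $15\ell(2e/u)^{u-1}$. This is at most $\delta$ for some $u=O(\log(\ell/\delta)/\log\log(\ell/\delta))$. Let $\mu(A^c)$ tend to $\alpha_\ell(\kappa)$. □

The two bounds cover probabilities close to one as well as exponentially small ones.

**Small scales.** Proposition 1 recovers the conclusion of [4]. Let $0\le K_\sigma\le1$, and suppose that $e_\sigma=\mathbb EK_\sigma(X_1,X_2)\to0$ as $\sigma\to0$. Take $M=0$ and $A=\{x:\int K_\sigma(x,y)\,d\mu(y)\le1/L\}$. By (1) this is a splitting of level $L$, and $\mu(A^c)\le Le_\sigma$. With $r=1$ and $\epsilon=k/2$, (2) gives

$$p_\ell(k)\le\ell Le_\sigma+\frac{44800\,\ell^2}{k^2L}.$$

Letting $\sigma\to0$ and then $L\to\infty$ shows that $p_\ell(k)\to0$.

**Examples.** Cut $[0,1]$, with the uniform law, into $L\ge2$ equal cells. Let $S(x,y)$ be the indicator that $x$ and $y$ share a cell, so that $\|T_S\|=\|S_x\|^2=1/L$.

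*Gain over diagonal dominance.* Take $k=1$, $r\ge2$ and $K=(1-S/r)/2$ off the diagonal. This kernel is not Mercer: put weight $1$ on $r+2$ points of one cell and weight $-1$ on $r+2$ points of another. Its entries are at least $1/4$, so $G$ is never diagonally dominant for $\ell\ge6$. With $M=1/2$ and $\epsilon=1/(4r)$, the local defect vanishes. For fixed $r$, (2) gives $p_\ell(1)\to0$ whenever $\ell=o(L^{r/(r+1)})$.

*The exponent in (2) is sharp.* Take $k=1$ and $K=-S/r$. A cell with $j$ samples gives a block with least eigenvalue $1-(j-1)/r$. The local defect vanishes for $M=0$ and $\epsilon=1/(2r)$. Positiveness fails exactly when some cell holds more than $r$ samples. For fixed $r<\ell$, this has probability of order $\min\{1,\ell(\ell/L)^r\}$.

*The factor $\omega$ is sharp for fixed $\delta$.* Take $K=-S$ and $L=2\ell$. Then (12) holds on the whole space with $\kappa=1$, so $\alpha_\ell(1)=0$. With high probability the fullest cell holds $(1+o(1))\log\ell/\log\log\ell$ samples [9]. Positiveness then requires a diagonal of that order.

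*The orders in Proposition 2 are sharp.* For $K=-1/n$ and $k=1$ we have $p_n(1)=0$, while every splitting has $\|T_R\|\ge\mu(A)/n$. Next, let $K=-1$ on $Q\times Q$ and zero elsewhere, with $\mu(Q)=\alpha\le1/2$. Then $s=O(\alpha n+2^{-n})$, while every splitting of level $L$ has $\mu(A^c)\ge\alpha-1/L$.

## 5 Conclusion

A bounded kernel is statistically positive when, outside a rare set, it is a Mercer kernel plus a remainder that is small in the integral sense and positive on subfamilies of logarithmic size. This condition is also necessary, up to a margin on the diagonal and a polylogarithmic factor in the sample size. It applies to matching kernels at every scale. We have not optimized the numerical constants, and we do not know the best power of the logarithm in Proposition 3.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

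[2] A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. In *FOCS*, pages 1191–1202, 2020.

[3] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

[4] S. Boughorbel, J.-P. Tarel, and F. Fleuret. Non-Mercer kernels for SVM object recognition. In *BMVC*, 2004.

[5] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statistics & Probability Letters*, 82:1479–1487, 2012.

[6] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

[7] C. Kaushik, J. Romberg, and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.

[8] R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662, 2026.

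[9] M. Raab and A. Steger. "Balls into bins": a simple and tight analysis. In *RANDOM*, pages 159–170, 1998.

[10] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082, 2020.

[11] J. A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 346:1271–1274, 2008.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[13] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.
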